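# Optimal Throughput and Delay Scaling of Content-Centric Ad Hoc Networks with Bounded Memory and Request Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ static nodes, placed uniformly at random on a torus, that communicate under the Protocol Model and issue Poisson requests for $M\le n^\beta$ content objects, where $\beta<1$. A node holds a constant number of objects, including those it is relaying, and request packets have negligible size. Let $\lambda$ be the per-node throughput, counted in requests served and normalized by the channel rate, with at most one request per node per slot on average. For every popularity distribution $(p_m)$, we prove that the least mean delay is $\Theta(1+\lambda N)$, where $N=(\sum_m p_m^{2/3})^3$. The optimum is over all causal schemes that store and forward whole objects, with arbitrary placement, cache updates, transmission ranges and multicasting. With constant-size packets the law holds up to $\lambda=1$, whereas the scheme of Mahdian and Yeh is limited to $\lambda=O(1/\sqrt{N\log n})$. We also show that zero-error coding lowers the delay by at most a factor $O(\log^2M)$, and by at most a constant factor for Zipf popularity with a fixed exponent other than $3/2$.

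## I. Introduction and Related Work

Much wireless traffic comes from many users asking for the same items. A network can exploit this by storing copies near the users, or by holding requests briefly so that one transmission answers several. Content-centric architectures provide both mechanisms [2], but the scaling theory of multihop networks has concentrated on the first. This paper determines what the two achieve together.

For unicast traffic among $n$ random nodes, Gupta and Kumar [3] obtained per-node throughput of order $1/\sqrt{n\log n}$. Franceschetti et al. [4] removed the logarithm by percolation. El Gamal et al. [5] found the tradeoff between throughput and delay, both for fluid packets and for packets of constant size.

Gitzenis, Paschos and Tassiulas [6] studied caching on a grid and obtained replication densities proportional to $p_m^{2/3}$. Their delivery is unicast, and they explicitly leave aside the joining of asynchronous requests. Their replication rule leads to the quantity

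$$N=\Big(\sum_{m=1}^M p_m^{2/3}\Big)^3\in[1,M],\tag{1}$$

which acts as an effective library size.

The closest work is that of Mahdian and Yeh [1]. They place $X_m$ copies of object $m$ at random, divide the unit torus into cells of area $a(n)\ge 2\log n/n$, and serve each request separately from the nearest copy. In a fluid model, their Theorem 1 gives

$$D=\Theta\Big(\sum_m p_m\max\big\{1,(a(n)X_m)^{-1/2}\big\}\Big),\qquad \lambda D=\Theta\Big(\frac1{na(n)}\Big).\tag{2}$$

Their converse concerns uniformly scattered copies and a common transmission range, and it charges every request its own route. By Hölder's inequality, caches of constant size give $\lambda=O(1/\sqrt{N\log n})$ in (2).

Later work refined the throughput of separate delivery. For heavy-tailed popularity and cache size $K$, Jeon et al. [7] obtained the order $\sqrt{K/M}$ up to factors $n^\epsilon$. Liu and Lau [8] treated caches holding erasure-coded files. Lee, Ji and Molisch [9] proved constant-factor throughput–outage laws under the assumption that different users want different segments of a file. That assumption excludes shared transmissions, so their upper bounds do not conflict with our results. Physical-layer cooperation [10] lies outside the Protocol Model and is not considered here.

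Aggregation has been studied in other settings. A single broadcast cycle has optimal mean delay of order $(\sum_m\sqrt{p_m})^2$ [11]. Xing, Cui and Lau [12] analyze the energy, throughput and delay of a multicast scheme that aggregates asynchronous requests, and [13] analyzes aggregation in content routers. We know of no earlier order-optimal tradeoff for multihop caching networks with aggregation.

Our main result is that, for constant memory per node and under the model of Section II, the least mean delay of uncoded schemes is

$$D^*(\lambda)=\Theta(1+\lambda N).\tag{3}$$

This improves Theorem 1 of [1] in three respects.

First, the throughput ranges up to the channel rate. The largest throughput thus grows by a factor of order at least $\sqrt{N\log n}$, and the delay stays optimal throughout.

Second, the converse covers all causal uncoded schemes within the memory bound. Section V extends it to coded schemes, with a loss of at most $O(\log^2M)$.

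Third, (3) holds for both constant-size and fluid packets. The scheme respects the memory bound at every node, with relayed packets included.

Several tools are borrowed. Lemma 1 is the packing argument of [3]. Lemma 2 is a torus version of the stacked Lipschitz surfaces of Holroyd and Martin [15], which build on [14]. The copy densities and their lattice arrangement follow [6]. Random release times are a standard routing device [16], and the entropy step of the converse adapts the cut-set method of [17].

## II. Network Model

The nodes have independent uniform positions $U_1,\dots,U_n$ on a square torus, which we scale to have area $n$. There are $M\le n^\beta$ objects of equal size, with popularities $p_1\ge\dots\ge p_M>0$. The parameters $\beta\in(0,1)$, $\Delta>0$ and the integer $K\ge1$ are fixed.

**Channel.** A slot has $b\ge1$ mini-slots, each long enough for one object. In a mini-slot, node $j$ receives the transmission of node $i$ exactly when

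$$|U_l-U_j|\ge(1+\Delta)|U_i-U_j|$$

for every other transmitter $l$. Several nodes may receive the same transmission.

**Memory.** A node holds at most $K$ objects at the start of a slot, and it may transmit only these during the slot. At the end of the slot it keeps up to $K$ of the objects it held or received. The initial placement is free.

Unlike [1], we charge packets in transit to memory. This makes achievability harder. A converse needs some such rule, since an unlimited relay buffer could hold the whole library.

**Requests.** At the start of each slot, each node issues a Poisson number of requests for object $m$ with mean $b\lambda p_m$. These numbers are independent, and $0<\lambda\le1/b$. The case $b=1$ is that of constant-size packets. The case $b=\Theta(1/\lambda)$ is the fluid scaling of [1], in which packet size is proportional to throughput.

A request is served in the first slot in which its node holds or receives the object. One reception serves all requests for that object pending at the node.

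**Interests.** Requests travel in Interest Packets of negligible size. They use a separate control sub-slot, also subject to the Protocol Model, in which any number of them can be sent in succession. Object names and routing tables are not charged to memory.

## III. Throughput and Delay

An *uncoded scheme* chooses the initial placement, the transmissions and the memory updates. Its decisions may depend on all node positions, on its own randomness, and on all requests issued so far anywhere in the network. It does not know future requests.

In a *coded scheme*, the objects are independent uniform strings $W_1,\dots,W_M$ of $B$ bits, and a memory holds $KB$ bits. Initial memories are arbitrary functions of the objects. A packet is any $B$-bit function of the sender's memory at the start of the slot. A new memory is any function of the old memory and the packets received. The schedule and these functions are chosen as above, independently of the values $W_m$. A request is served once its object is exactly determined by the node's memory at the time of the request and the packets received since.

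**Definition 1 (Delay).** The delay of a request is the number of slots from its issue to its service, both included. The delay of a scheme is

$$D=\limsup_{T\to\infty}\frac{E[\text{total delay of the requests issued in slots }1,\dots,T]}{nb\lambda T}.$$

As in [1], the expectation includes the node positions.

**Definition 2 (Throughput).** A scheme has throughput $\lambda$ if its delay is finite when each node issues $b\lambda$ requests per slot on average. We write $D^*(\lambda)$ and $D^*_{\rm cod}(\lambda)$ for the infimum of the delay over uncoded and coded schemes, respectively.

We use two Chernoff bounds for a sum $X$ of independent indicators:

$$\Pr(X\ge z)\le e^{(e-1)EX-z},\qquad \Pr(X\le EX/2)\le e^{-EX/8}.\tag{4}$$

The *reach* of a transmission is the distance to its farthest receiver, or zero if it has none.

**Lemma 1.** *In each mini-slot the squared reaches sum to at most $\Gamma n$, where $\Gamma=4/(\pi\min\{\Delta,1\}^2)$.*

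*Proof.* See Appendix A. ∎

Our cells may have constant area, so some of them lack relays. The next lemma supplies disjoint rows that avoid such cells and advance one column per hop.

**Lemma 2.** *Let $g\ge3$. Suppose the points of $\mathbb Z_g\times\mathbb Z_{2g}$ are randomly open or closed, and every set of $j$ points is entirely closed with probability at most $q^j$. There is a rule that either fails or produces functions $R_y:\mathbb Z_g\to\mathbb Z_{2g}$, $y\in\mathbb Z_g$, such that:*

1. *the points $(x,R_y(x))$ are open and distinct;*
2. *$R_y(x+1)-R_y(x)\in\{-1,0,1\}$.*

*For each $(x,y)$, the probability that the rule fails or $R_y(x)\ne2y$ is at most $16\sqrt q$.*

*Proof.* See Appendix B. ∎

The idea of the scheme is easiest to see for $b=1$ and $\lambda\ge N^{-1/2}$. Object $m$ is released every $T_m$ time units onto rows spaced $s_m$ apart, and each requester draws it along a column from the row below. The row load is about $\sum_m1/(s_mT_m)$, and the column load is about $\lambda\sum_mp_ms_m$. Taking $s_m$ and $T_m$ proportional to $p_m^{-1/3}$ keeps both bounded, with mean delay of order $\lambda N$.

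To handle collisions and irregular node positions, we run several versions of this scheme in parallel. Version $k$ is slower by a power of $k$, but fails with probability exponentially small in $k$.

### A. Caching Scheme

For each $m\le M$, node $m$ permanently holds object $m$. These nodes form the *archive*. If $b\ge M$, the archive can broadcast the library in every slot and the delay is 1. We therefore assume $b<M$. Put

$$d_m=\Big(\frac{p_m^{2/3}}{2N^{1/3}}+\frac1{2M}\Big)^{-1/2},\qquad L=\sum_mp_md_m.$$

Then

$$\sum_md_m^{-2}=1,\qquad 1\le d_1\le\dots\le d_M\le\sqrt{2M},\qquad 1\le L\le\sqrt{2N}.\tag{5}$$

**Levels.** The *levels* are $k=2,4,8,\dots,k_*$, where $k_*$ is the least power of two that is at least $2\ln n$. Each node outside the archive independently receives at most one label. The labels $(k,\text{row})$, $(k,\text{column})$ and $(k,\text{store})$ each have probability $1/(3k)$. Level $k$ stores and relays objects only at nodes with its own labels, but it handles requests from all nodes. We now describe one level.

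**Parameters.** Powers of two include 1. Let $J$ be the least power of two with $J\ge2+\sqrt8(1+\Delta)$, and set

$$\sigma=14J^2k^2,\qquad \gamma=\max\{1/L,\ 768k^2\sigma\lambda L\},\qquad Q=\max\{b,\lfloor\gamma^{-2}\rfloor\}.$$

Let $\rho_m$ be the least power of two that is at least $d_m/\sqrt Q$. The row spacing $s_m$ and the period $T_m$ are defined in two cases.

- *Case I, $b\gamma^2\le1$.* Here $Q\le\gamma^{-2}$. Take $s_m=\rho_m$ and $T_m=1$.
- *Case II, $b\gamma^2>1$.* Here $Q=b$. Let $s_m$ be the largest power of two not exceeding $\max\{1,d_m/(b\gamma)\}$, and let $T_m=\lceil2\gamma d_m\rceil$.

In both cases $s_m$ divides $\rho_m$, and both are nondecreasing in $m$. Since $Q^{-1/2}\le\sqrt2\gamma$,

$$\rho_m\le1+3\gamma d_m,\qquad T_m\le1+2\gamma d_m,\qquad \sum_m\rho_m^{-2}\le Q.\tag{6}$$

**Cells.** Divide the torus into $g\times g$ square cells, where $g$ is the power of two for which the cell area $A=n/g^2$ satisfies

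$$96k^2Q\le A<384k^2Q.$$

We have $Q\le2M$, $\rho_m\le2\sqrt{2M/Q}$ and $k\le4\ln n$. Hence, for large $n$, such a $g$ exists and is divisible by $J$ and by every $\rho_m$. We call the cell indices $(x,y)\in\mathbb Z_g^2$ *sites*.

**Placement.** For each $m$ independently, tile $\mathbb Z_g^2$ by $\rho_m\times\rho_m$ blocks with a uniformly random offset. Assign object $m$ to the lower left cell of every block. A cell stores its assigned objects, one per store node, if it has enough store nodes. Otherwise it stores none.

### B. Transmission Scheme

1) *Time division.* In odd slots the archive nodes transmit in cyclic order, one at a time. This serves every request within $2M$ slots.

Level $k$ owns the slots congruent to $k$ modulo $2k$. A *step* of this level consists of $\sigma$ consecutive slots, of which it owns $7kJ^2$. Color the cells by their coordinates modulo $J$ and activate the colors in turn, with one transmitter at a time in each active cell. Every cell can then send $7kb$ objects per step.

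Each transmission is received throughout the sender's cell and its eight neighbors. Indeed, these receivers are within $\sqrt{8A}$ of the sender and at least $(J-2)\sqrt A$ from any other transmitter.

2) *Relays.* Split cell $(x,y)$ into a lower half $(x,2y)$ and an upper half $(x,2y+1)$. A half is open if it contains at least $4kb$ row nodes. Apply the rule of Lemma 2 to obtain rows $R_y$. Left and right halves and column nodes give columns $C_x$ in the same way. If either rule fails, the level stays idle.

Each site $(x,y)$ has three *relays*. Relay 2 consists of $2kb$ row nodes in the half $(x,R_y(x))$. Relays 1 and 3 are disjoint sets of $2kb$ column nodes in the half $(C_x(y),y)$.

A relay has two banks of $kb$ nodes, which receive and transmit in alternate steps. It can therefore forward $kb$ objects per step, with one object per node. A cell contains at most six relays, which leaves $kb$ transmissions per step for its store nodes.

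Successive relays of a row or column lie in neighboring cells. A site is *regular* if both rules succeed, $R_y(x)=2y$ and $C_x(y)=2x$. All three relays of a regular site lie in its own cell.

3) *Routes.* Consider a request for $m$ in cell $(x,y)$. Let $(x_0,y_0)$ be the lower left site of its block, and let $y_1=y_0+s_m\lfloor(y-y_0)/s_m\rfloor$. The route has three legs:

$$(x_0,y_0)\xrightarrow{\text{relays 1}}(x_0,y_1)\xrightarrow{\text{relays 2}}(x,y_1)\xrightarrow{\text{relays 3}}(x,y).\tag{7}$$

The *release steps* of $m$ form a residue class modulo $T_m$, chosen uniformly and independently of everything else. A request issued in step $t$ is assigned to the first release step $t_r\ge t+2\rho_m+3$. Relay $i$ at a site $(x',y')$ on leg $i$ is to transmit the object in step

$$t_r+i+(x'-x_0)+(y'-y_0).\tag{8}$$

4) *Interests.* The requester sends an Interest if its cell has at most $2A$ nodes and the four sites in (7) are regular. The Interest follows the route backward, one hop per step, starting in step $t+1$. It takes at most $2\rho_m+2$ hops, so it arrives before step $t_r$. At each relay it leaves a reservation for object $m$ and step (8). Identical reservations are merged.

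5) *Data.* For each step, a relay accepts the $kb$ reservations with the largest object indices, or all of them if there are fewer. All reservations for a step $u$ are in place before step $u-1$, in which the relay receives the corresponding objects.

The holder at $(x_0,y_0)$ transmits $m$ in step $t_r$ if relay 1 there has accepted it for step $t_r+1$. A relay forwards an accepted object if it has arrived. Nothing is queued or retransmitted.

### C. Performance of the Scheme

Within a block of object $m$, define *segments* of three types:

- Type 1 is the column $x_0$, of length $\rho_m$.
- Type 2 segments are the rows $y_0+js_m$, of length $\rho_m$.
- Type 3 segments are the vertical runs of $s_m$ sites that start on those rows.

A *trip* is a segment together with a release step. It occupies the pairs (site, step) given by (8) along the whole segment. It is *active* if some Interest makes a reservation on it.

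**Lemma 3.** *Fix all positions and labels, a type $i$, a site $v$ and a step $u$. The expected number of objects with an active type-$i$ trip occupying $(v,u)$ is at most $4b$.*

*Proof.* Put $\Lambda=bQ\gamma/L$. The mean number of Interests for $m$ that a cell originates per step is at most $2A\sigma b\lambda p_m\le\Lambda p_m$.

For types 1, 2 and 3, the site $v$ lies on a segment of $m$ with probability $1/\rho_m$, $1/s_m$ and $1$, respectively. The required release step exists with probability $1/T_m$. The trip collects requests over $T_m$ steps from $\rho_m^2$, $\rho_ms_m$ and $s_m$ cells, respectively. Thus the probability $f_{i,m}$ that object $m$ is counted satisfies

$$f_{1,m},\,f_{2,m}\le\min\Big\{\frac1{s_mT_m},\Lambda p_m\rho_m\Big\},\qquad f_{3,m}\le\min\Big\{\frac1{T_m},\Lambda p_ms_m\Big\}.$$

In Case I, (6) and $\gamma L\ge1$ give

$$\sum_mf_{i,m}\le\Lambda(1+3\gamma L)\le4bQ\gamma^2\le4b.$$

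In Case II, $s_m\ge d_m/(2b\gamma)$, so $f_{1,m}$ and $f_{2,m}$ are at most $b/d_m^2$. If $d_m\ge b\gamma$, then $f_{3,m}\le\Lambda p_md_m/(b\gamma)=bp_md_m/L$. Otherwise $f_{3,m}\le1/(\gamma d_m)\le b/d_m^2$. By (5), each of the three sums is at most $2b$. ∎

**Lemma 4.** *Let $\delta_m=1+d_m/L+\lambda Ld_m$. Level $k$ serves a request for $m$, issued at a given node and slot, within $C_1k^6\delta_m$ slots, except with probability at most $C_1e^{-k/2}$. The constant $C_1$ depends only on $\Delta$.*

*Proof.* Suppose the Interest is sent, the object is stored at $(x_0,y_0)$, and all its reservations are accepted. By (8) and (6), the delay is then at most

$$(4\rho_m+T_m+4)\sigma=O\big(k^2(1+\gamma d_m)\big)=O(k^6\delta_m).$$

Condition on the requester's position and label, and on the offset and release steps of $m$. This fixes the route and its timing. There are four ways to fail, and none depends on the requests for $m$.

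*An irregular site.* For large $n$, at least $n/2$ nodes are neither the requester nor in the archive. The number of them with a given level-$k$ label in $j$ given half-cells is binomial, with mean at least $jA/(12k)\ge8jkQ$. By (4) and $Q\ge b$, these halves are all closed with probability at most $e^{-jk}$. By Lemma 2, some site in (7) is irregular with probability at most $128e^{-k/2}$.

*A crowded cell.* By (4), the requester's cell has more than $2A$ nodes with probability at most $e^{(e-1)A-2A+1}\le e^{-k}$.

*A missing copy.* Cell $(x_0,y_0)$ has fewer than $4kQ$ store nodes with probability at most $e^{-k}$. The number of other objects assigned to it is a sum of independent indicators with mean at most $Q$, by (6). It reaches $4kQ$ with probability at most $e^{-k}$.

*A rejected reservation.* Condition further on all positions and labels, and consider leg $i$. Suppose an object $m'>m$ competes for one of its reservations. Then $m'$ has an active type-$i$ trip sharing a pair (site, step) with the leg.

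The trip and the leg move along the same line, in the same direction and at the same speed. They therefore coincide whenever their time intervals overlap. Since $m'>m$, the trip is at least as long as the leg. Hence it occupies the first or the last pair of the leg.

By Lemma 3, the expected number of objects $m'>m$ with an active type-$i$ trip at one of these two pairs is at most $8b$. Under our conditioning, these events are independent across objects. A rejection anywhere on the leg requires at least $kb$ of them. By (4), its probability is at most

$$\min\{1,e^{8(e-1)b-kb}\}\le e^{14-k}.$$

Adding the bounds for the three legs and the other failures proves the lemma. ∎

### D. Optimality

Fix a scheme with finite delay and a set $G$ of $\mu$ objects. We treat two settings together.

- **(U)** The scheme is uncoded and $G=\{m\}$. The *relevant* memory and transmissions are the copies and transmissions of $m$. Let $h_i=1$ if node $i$ holds $m$ at the start of the slot, and $h_i=0$ otherwise.
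- **(C)** The scheme is coded and $G$ is arbitrary. All memory and all transmissions are relevant, and $h_i=K$.

Let $\ell_i$ be the largest reach of a relevant transmission by node $i$ in the slot, or zero if there is none. Let $\bar h$ and $\bar c$ be the averages of $E[h_i]$ and $E[h_i\ell_i^2]$ over the nodes and the first $T$ slots. Let $D_m$ be the expected total delay of the requests for $m$ issued in those slots, divided by $nb\lambda p_mT$.

These finitely many quantities are bounded in $T$. Pass to a sequence of horizons along which all of them converge, and use the same symbols for the limits. Then $D_m\ge1$ and $D\ge\sum_mp_mD_m$.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. In either setting, suppose*

$$0<\nu\le b\lambda\min_{m\in G}p_m,\qquad \eta\ge\max\Big\{\nu,\ \frac1n,\ \frac{\bar h+\bar c/b}{\mu}\Big\}.$$

*Then*

$$\frac1\mu\sum_{m\in G}D_m\ge\frac{c_0\nu}{b\eta^2}.$$

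*Proof.* See Appendix C. ∎

**Theorem 1.** *In the model of Section II, there are positive constants $c,C,n_0$, depending only on $K,\Delta,\beta$, such that*

$$c(1+\lambda N)\le D^*(\lambda)\le C(1+\lambda N)$$

*for all $n\ge n_0$, all $M\le n^\beta$, every popularity distribution, every integer $b\ge1$ and every $\lambda\in(0,1/b]$.*

*Proof.* For the upper bound, use the scheme above, in which every node holds at most one object. A request is served no later than the deadline of the first level that succeeds, or within $2M$ slots if none does. Level $k\ge4$ can be the first to succeed only if level $k/2$ fails. By Lemma 4, the mean delay of a request for $m$ is at most

$$C_1\delta_m\Big(2^6+\sum_{k=4,8,\dots}C_1k^6e^{-k/4}\Big)+2MC_1e^{-k_*/2}=O(\delta_m),$$

because $e^{-k_*/2}\le1/n$. By (5), $\sum_mp_m\delta_m=2+\lambda L^2\le2+2\lambda N$.

For the lower bound, take any uncoded scheme with finite delay. Write $\bar h_m,\bar c_m$ for the averages belonging to $G=\{m\}$, and set

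$$\eta_m=\bar h_m+\bar c_m/b+p_m+1/n.$$

The memory bound gives $\sum_m\bar h_m\le K$, and Lemma 1 gives $\sum_m\bar c_m\le b\Gamma$. Thus $\sum_m\eta_m\le K+\Gamma+2$.

Lemma 5, with $\nu=b\lambda p_m\le p_m$, yields $D_m\ge c_0\lambda p_m/\eta_m^2$. By Hölder's inequality,

$$N\le\Big(\sum_m\frac{p_m^2}{\eta_m^2}\Big)\Big(\sum_m\eta_m\Big)^2.$$

Hence $D\ge c_0\lambda N/(K+\Gamma+2)^2$. Together with $D\ge1$, this proves the theorem. ∎

## IV. Zipf Popularity

Let $p_m=m^{-\alpha}/H_\alpha(M)$, where $H_\alpha(M)=\sum_{m\le M}m^{-\alpha}$, $M\ge2$, and $\alpha\ge0$ is fixed.

**Theorem 2.** *Under the assumptions of Theorem 1, with constants that may also depend on $\alpha$,*

$$D^*(\lambda)=\begin{cases}\Theta(1),&\alpha>3/2,\\ \Theta(1+\lambda\log^3M),&\alpha=3/2,\\ \Theta(1+\lambda M^{3-2\alpha}),&1<\alpha<3/2,\\ \Theta(1+\lambda M/\log^2M),&\alpha=1,\\ \Theta(1+\lambda M),&\alpha<1.\end{cases}$$

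*Proof.* Here $N=H_{2\alpha/3}(M)^3/H_\alpha(M)^2$. The sum $H_s(M)$ has order $M^{1-s}$, $\log M$ or $1$ when $s<1$, $s=1$ or $s>1$, respectively. Substitute into Theorem 1. ∎

For comparison, take $M=\Theta(n^\beta)$, $b=1$ and $1<\alpha<3/2$. The largest throughput in [1] has order $M^{\alpha-3/2}/\sqrt{\log M}$. A single broadcast cycle supports $\lambda=1$, but with delay of order $M^{2-\alpha}$. Theorem 2 gives $\lambda=1$ with the polynomially smaller delay $\Theta(M^{3-2\alpha})$. For $\alpha>3/2$, it raises the throughput at constant delay from $\Theta(1/\log M)$ to 1.

## V. Coded Networks

Coding can mix objects, so memory and transmissions can no longer be attributed to single objects. We apply Lemma 5 to groups of objects instead. Define

$$N_0=\sum_{m=1}^Mm^2p_m^2.$$

**Theorem 3.** *Under the assumptions of Theorem 1, there is a constant $c'>0$, depending only on $K$ and $\Delta$, such that*

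$$c'(1+\lambda N_0)\le D^*_{\rm cod}(\lambda)\le C(1+\lambda N).$$

*Moreover, $N\le(1+\ln M)^2N_0$. For Zipf popularity with fixed $\alpha\ne3/2$, the orders in Theorem 2 also hold for $D^*_{\rm cod}$.*

*Proof.* The upper bound holds because uncoded schemes are special coded schemes.

For the lower bound, let $G_0=\{1\}$ and $G_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le\log_2M$. Put $\mu_j=|G_j|\ge2^{j-1}$. In setting (C), $\bar h=K$ and $\bar c\le Kb\Gamma$. Since $p_{2^j}\le1/\mu_j$, Lemma 5 applies with $\nu=b\lambda p_{2^j}$ and $\eta=K(1+\Gamma)/\mu_j$. It gives

$$\sum_{m\in G_j}p_mD_m\ge\frac{c_0\lambda\,\mu_j^3p_{2^j}^2}{K^2(1+\Gamma)^2}.$$

The terms of $N_0$ with $2^j\le m<2^{j+1}$ sum to at most $4\cdot8^jp_{2^j}^2\le32\mu_j^3p_{2^j}^2$. Summing over $j$ and using $D\ge1$ proves the lower bound.

Hölder's inequality gives $\sum_mp_m^{2/3}\le N_0^{1/3}(\sum_m1/m)^{2/3}$, which is the stated comparison. For Zipf popularity, $N_0=H_{2\alpha-2}(M)/H_\alpha(M)^2$. This has the same order as $N$ unless $\alpha=3/2$. ∎

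## VI. Conclusions

For a static random network under the Protocol Model, with constant memory per node, Poisson requests and negligible Interest size, the least mean delay of uncoded schemes is $\Theta(1+\lambda N)$ for every popularity distribution. With constant-size packets, merging requests extends this tradeoff up to the channel rate.

Coding does not change the order for Zipf exponents other than $3/2$. For general popularity, our bounds for coded schemes differ by a factor $O(\log^2M)$, and we have not closed this gap. Memories that grow with $n$ and networks with base stations are not treated here.

## Appendix

### A. Proof of Lemma 1

Take two transmitters $i,i'$ with positive reaches $\ell,\ell'$ and farthest receivers $j,j'$. The Protocol Model and the triangle inequality give

$$|U_j-U_{j'}|\ge(1+\Delta)\ell-\ell',\qquad |U_j-U_{j'}|\ge(1+\Delta)\ell'-\ell.$$

Hence $|U_j-U_{j'}|\ge\Delta(\ell+\ell')/2$. The open discs of radius $\min\{\Delta,1\}\ell/2$ around the chosen receivers are therefore disjoint. Since $\ell\le\sqrt{n/2}$, no disc overlaps itself on the torus. Their areas sum to at most $n$. ∎

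### B. Proof of Lemma 2

Give each point $(x,h)$ three outgoing edges. The edge up to $(x,h+1)$ has weight $+1$ if $(x,h)$ is closed and $-1$ otherwise. The edges down to $(x\pm1,h-1)$ have weight $-1$. The rule fails if some directed cycle has positive weight.

Otherwise, let $w(x,h)\ge0$ be the largest weight of a walk ending at $(x,h)$, including the empty walk. Extend $w$ periodically to $h\in\mathbb Z$ and put $\psi(x,h)=h-w(x,h)$. Extending walks by one edge shows that:

- (a) $\psi(x,h+1)\le\psi(x,h)+2$;
- (b) $\psi(x,h+1)\le\psi(x,h)$ if $(x,h)$ is closed;
- (c) $\psi(x\pm1,h+1)\ge\psi(x,h)$.

For $y\in\mathbb Z$, define

$$R_y(x)=\min\{h:\psi(x,h+1)>2y\}.$$

By (b), the point $(x,R_y(x))$ is open. By (a), $R_{y+1}(x)>R_y(x)$. By (c), $R_y(x\pm1)\le R_y(x)+1$. Finally, $R_{y+g}=R_y+2g$. Reducing modulo $2g$ gives the two required properties.

If $w(x,2y+1)=0$, then $R_y(x)=2y$, because $\psi(x,h)\le h$ for all $h$. The exceptional event thus requires either a positive simple cycle or a positive simple path ending at $(x,2y+1)$. A positive cycle has more up edges than down edges, and the difference is a multiple of $2g$. Its length is therefore at least $2g$.

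There are at most $4^j$ sequences of $j$ edges with specified weights ending at a given point. A simple one of positive weight requires more than $j/2$ distinct closed points. Put $z=4\sqrt q$. We may assume $z\le1/2$, since otherwise the claim is trivial. The exceptional probability is then at most

$$\sum_{j\ge1}z^j+2g^2\sum_{j\ge2g}z^j\le2z+4g^2z^{2g}\le4z.\qquad∎$$

### C. Proof of Lemma 5

Put

$$\bar D=\frac1\mu\sum_{m\in G}D_m,\qquad \tau=\lceil4\bar D\rceil,\qquad a=\frac1{200(\eta+\nu\tau)},\qquad r=\sqrt{a/\pi}.$$

Since $\tau\le5\bar D$, it suffices to show that $\tau=\Omega(\nu/(b\eta^2))$ with an absolute constant.

If $a<1$, then $1/200<\eta+\nu\tau\le2\eta\tau$. Thus $\tau>1/(400\eta)\ge\nu/(400b\eta^2)$. From now on assume $a\ge1$. Since $a\le n/200$, a disc of radius $2r$ does not overlap itself on the torus.

**A shrinking disc.** Choose a uniform point $\xi$ of the torus and a uniform slot $t_0\in\{1,\dots,T\}$, independently of everything else. We let $T\to\infty$ along the chosen sequence and omit $o(1)$ terms. Shifting a time window by at most $2\tau$ slots changes the bounded averages below only by such terms.

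For $0\le j\le2\tau$, let $B_j$ be the disc centered at $\xi$ with radius $r_j=2r-jr/(2\tau)$. A node *crosses* in slot $t_0+j$, where $j<2\tau$, if it lies outside $B_j$ and one of its relevant transmissions is received in $B_{j+1}$.

Let $Z$ be the relevant memory of the nodes in $B_0$ at the start of slot $t_0$, and let $X$ be the sum of their values $h_i$. Let $Y$ list the relevant memory of each crossing node at the start of each slot in which it crosses, and let $I$ be the corresponding sum of the $h_i$.

Fix everything except the object values. By induction on $j$, the pair $(Z,Y)$ determines the relevant memory in $B_j$ at the start of slot $t_0+j$. It also determines all relevant packets received in $B_{j+1}$ during that slot.

**Information needed.** Mark each request for $m\in G$ independently with probability $\nu/(b\lambda p_m)$. Consider the marked requests issued in $B_{2\tau}$ during slots $t_0,\dots,t_0+\tau-1$. Let $F$ be the set of objects they ask for, and let $V$ be the number of them with delay greater than $\tau$. Markov's inequality gives

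$$EV\le\mu\nu\tau a\cdot\frac{\bar D}{\tau}\le\frac{\mu\nu\tau a}4.\tag{9}$$

In both settings, regard the objects as independent uniform strings. Entropies are taken over these strings only. They are conditioned on the objects outside $G$ and measured in units of one object. The pair $(Z,Y)$ determines all but at most $V$ of the objects in $F$, so

$$H(W_F\mid Z)\le I+V.\tag{10}$$

For $m\in G$, put $\kappa_m=H\big(W_m\mid Z,(W_l)_{l\in G,\,l<m}\big)$. The chain rule gives $H(W_F\mid Z)\ge\sum_{m\in F}\kappa_m$ and

$$\sum_{m\in G}\kappa_m=H(W_G\mid Z)\ge\mu-\min\{X,\mu\}\ge\mu-\sqrt{\mu X}.$$

Condition on the positions, the scheme's randomness, $\xi$, $t_0$ and the requests before slot $t_0$. By causality, this fixes $X$ and every $\kappa_m$. Each $m\in G$ then belongs to $F$ with probability $1-e^{-u}$, where $u=\nu\tau n_1$ and $n_1$ is the number of nodes in $B_{2\tau}$.

The variable $n_1$ is binomial with mean $a\ge1$, so $En_1^2\le2a^2$. Since $\xi$ is uniform, $EX=4a\bar h\le4a\mu\eta$. Using $u-u^2/2\le1-e^{-u}\le u$ and the Cauchy–Schwarz inequality,

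$$E[H(W_F\mid Z)]\ge\mu E[u-u^2/2]-E\big[u\sqrt{\mu X}\big]\ge\mu\nu\tau a\big(1-\nu\tau a-\sqrt{8a\eta}\big).$$

Both $\nu\tau a$ and $a\eta$ are at most $1/200$, so the last factor exceeds $3/4$. With (9) and (10), this gives

$$EI\ge\mu\nu\tau a/2.\tag{11}$$

**Information supplied.** Node $i$ can cross in slot $t_0+j$ only if

$$r_j<|U_i-\xi|\le r_{j+1}+\ell_i.$$

This forces $\ell_i>r/(2\tau)$, and it confines $\xi$ to a set of area at most $\pi(4r\ell_i+\ell_i^2)$.

The average of $h_i\ell_i\mathbf 1\{\ell_i>r/(2\tau)\}$ is at most $\sqrt{\bar h\bar c}$ by the Cauchy–Schwarz inequality. It is also at most $2\tau\bar c/r$. Since $\xi$ is independent of the scheme, summing over the nodes and the $2\tau$ slots gives

$$EI\le2\pi\tau\Big(\bar c+\min\big\{4r\sqrt{\bar h\bar c},\ 8\tau\bar c\big\}\Big).$$

Now $\bar h\le\mu\eta$ and $\bar c\le b\mu\eta$. Comparing with (11),

$$\nu a\le4\pi\eta\Big(b+\min\big\{4r\sqrt b,\ 8\tau b\big\}\Big).\tag{12}$$

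**Conclusion.** If $\nu\tau\le\eta$, then $a\ge1/(400\eta)$, while (12) gives $\nu a\le36\pi b\eta\tau$. Hence $\tau=\Omega(\nu/(b\eta^2))$.

If $\nu\tau>\eta$, then $a\ge1/(400\nu\tau)$. By (12), at least one of the inequalities

$$\nu a\le8\pi b\eta,\qquad \nu a\le32\pi\eta r\sqrt b$$

holds. The first gives $\tau=\Omega(1/(b\eta))$, which suffices because $\nu\le\eta$. The second, after squaring, gives $\nu^2a\le1024\pi b\eta^2$, and again $\tau=\Omega(\nu/(b\eta^2))$. ∎

## References

[1] M. Mahdian and E. Yeh, "Throughput and delay scaling of content-centric ad hoc and heterogeneous wireless networks," arXiv:1504.03754.

[2] V. Jacobson et al., "Networking named content," *Proc. ACM CoNEXT*, 2009.

[3] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[4] M. Franceschetti, O. Dousse, D. Tse and P. Thiran, "Closing the gap in the capacity of wireless networks via percolation theory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

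[5] A. El Gamal, J. Mammen, B. Prabhakar and D. Shah, "Optimal throughput-delay scaling in wireless networks," Parts I and II, *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] S. Gitzenis, G. S. Paschos and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," arXiv:1201.3095.

[7] S.-W. Jeon, S.-N. Hong, M. Ji, G. Caire and A. F. Molisch, "Wireless multihop device-to-device caching networks," arXiv:1511.02574.

[8] A. Liu and V. Lau, "Asymptotic scaling laws of wireless adhoc network with physical layer caching," arXiv:1510.05205.

[9] M.-C. Lee, M. Ji and A. F. Molisch, "Optimal throughput-outage analysis of cache-aided wireless multi-hop D2D networks: Derivations of scaling laws," arXiv:2005.05149.

[10] A. Liu, V. Lau and G. Caire, "Cache-induced hierarchical cooperation in wireless device-to-device caching networks," arXiv:1612.07417.

[11] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

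[12] J. Xing, Y. Cui and V. Lau, "Temporal-spatial aggregation for cache-enabled wireless multicasting networks with asynchronous content requests," arXiv:1702.01839.

[13] A. Dabirmoghaddam, M. Dehghan and J. J. Garcia-Luna-Aceves, "Characterizing Interest aggregation in content-centric networks," arXiv:1603.07995.

[14] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow, "Lipschitz percolation," arXiv:0911.3384.

[15] A. E. Holroyd and J. Martin, "Stochastic domination and comb percolation," arXiv:1201.6373.

[16] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[17] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
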